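# A Short Entropy Proof of the Error Bound for Accelerated Spectral Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for rank aggregation score items using the stationary distribution of a random walk built from comparison data. Agarwal, Patil and Agarwal (2018) bounded the total variation error of one such method, accelerated spectral ranking (ASR), under the multinomial logit model on an arbitrary connected comparison graph. Their proof combines a perturbation theorem for Markov chains, a mixing estimate, and a multinomial concentration inequality.

We give a short, self-contained proof that needs none of the three. One scalar inequality, summed over a single step of the walk, bounds the error by a relative entropy. The ordinary Chernoff bound then controls this entropy entry by entry. We recover the theorem with its stated constants, and in fact prove a stronger bound, in which the inverse spectral gap and the degree ratio appear under a square root.

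## 1. Introduction

Rank aggregation asks for one score per item, given records of which item was chosen from various small groups. The groups may be products shown to a customer, players in a match, or candidates on a ballot. A standard model for such data is the multinomial logit (MNL) model, under which each member of a group is chosen with probability proportional to its weight. Its restriction to pairs is the Bradley-Terry-Luce (BTL) model (Bradley & Terry, 1952; Luce, 1959).

Rank centrality (Negahban et al., 2017) and Luce spectral ranking (Maystre & Grossglauser, 2015) estimate the weights from the stationary distribution of a random walk that moves towards winners. Agarwal et al. (2018) introduced a faster variant, accelerated spectral ranking (ASR). Their main theorem (Theorem 1 there) bounds its total variation error for every connected comparison graph, set size and weight vector.

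Their proof studies the long-run behavior of the walk. It bounds the rate of convergence to stationarity (Diaconis & Stroock, 1991), converts this rate into a sensitivity bound (Mitrophanov, 2005), and controls the noise by an $L_1$ inequality for multinomial vectors (Devroye, 1983). A two-case argument then passes from stationary distributions to weights.

We show that one step of the walk is enough, provided that the noise is measured in relative entropy. Controlling stationary distributions through entropy and a spectral gap is an established idea in Markov process theory (Donsker & Varadhan, 1975; Guillin et al., 2009; Birrell & Rey-Bellet, 2020). Our observation is that, in the present problem, it reduces to a few lines of algebra whose error term is exactly the exponent in the Chernoff bound.

### 1.1. Our Contributions

1. **Simpler Proof:** We prove the main theorem of Agarwal et al. (2018) at full strength. Beyond the textbook convergence theorem for finite Markov chains, we use only $\log u\le u-1$, the definition of the spectral gap, and the inequalities of Cauchy-Schwarz and Markov.

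2. **Sharper Bound:** The same argument shows that the number of comparisons needed is at most linear in the inverse spectral gap. The original bound gives a quadratic dependence.

### 1.2. Organization

Sections 2 and 3 recall the model and the algorithm. Section 4 states a deterministic perturbation bound. Section 5 gives the statistical results and compares them with earlier work. The complete proof occupies Appendices A to C of the supplemental material, and Appendix D is an optional extension.

## 2. Problem Setting and Preliminaries

We follow the notation of Agarwal et al. (2018). There are $n\ge2$ items, with unknown weights $w_i>0$ that sum to $1$. Fixed sets $S_1,\dots,S_d\subseteq[n]$, each of size $m$, are compared $L$ times each. The winners $y_a^l$, for $a\in[d]$ and $l\in[L]$, are independent, with

$$\Pr(y_a^l=j)=p_{j|S_a}:=\frac{w_j}{\sum_{k\in S_a}w_k},\qquad j\in S_a .$$

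The *comparison graph* joins two items when some set contains both, and is assumed to be connected. Let $d_i$ be the number of sets containing $i$, and put

$$d_{\min}=\min_i d_i,\qquad d_{\rm avg}=\sum_i w_id_i,\qquad w_{\min}=\min_i w_i .$$

Error is measured by $\|\mathbf u-\mathbf v\|_{\rm TV}=\frac12\sum_i|u_i-v_i|$. Logarithms are natural.

The proof is organized around the function

$$\phi(x,p):=x\log\frac xp-x+p\qquad(x\ge0,\ p>0),$$

with $0\log0=0$ and $\phi(0,0):=0$. It satisfies $\phi(cx,cp)=c\,\phi(x,p)$ for $c>0$, and

$$\phi(x,p)\ \ge\ x\log s+p-ps\qquad\text{for all }s>0. \tag{1}$$

For $x=0$, Eq. (1) reads $p\ge p-ps$. For $x>0$, it is $\log u\le u-1$ at $u=ps/x$, multiplied by $x$.

## 3. The Accelerated Spectral Ranking Algorithm

Let $\hat p_{j|S_a}=\frac1L\sum_{l}\mathbf 1[y_a^l=j]$. The ideal and empirical random walks have transition matrices

$$P_{ij}=\frac1{d_i}\sum_{a:\,i,j\in S_a}p_{j|S_a},\qquad \hat P_{ij}=\frac1{d_i}\sum_{a:\,i,j\in S_a}\hat p_{j|S_a},$$

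where $j=i$ is allowed. ASR runs the power method on $\hat{\mathbf P}$ from the uniform distribution. From the limit $\hat{\boldsymbol\pi}$ it returns the probability vector $\hat{\mathbf w}$ with $\hat w_i\propto\hat\pi_i/d_i$.

A finite, irreducible, aperiodic chain has a unique stationary distribution. This distribution is strictly positive, and the chain converges to it from every start (Levin et al., 2008). Any item $j$ that wins a comparison has $\hat P_{jj}>0$. So whenever $\hat{\mathbf P}$ is strongly connected (irreducible), it is also aperiodic, and ASR converges to a unique, strictly positive $\hat{\mathbf w}$.

Put $\pi_i=d_iw_i/d_{\rm avg}$. Then $\pi_iP_{ij}$ is symmetric in $i$ and $j$, so $\mathbf P$ is self-adjoint for the inner product $\langle f,g\rangle=\sum_i\pi_if_ig_i$. Its *spectral gap* is $\mu(\mathbf P)=1-\lambda_2$, where $\lambda_2$ is the second largest absolute value of an eigenvalue. Since $\mathbf P$ is irreducible with positive diagonal, $0<\mu(\mathbf P)\le1$.

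Suppose that $\langle h,h\rangle=1$, and let $\beta=\langle h,\mathbf 1\rangle$. Splitting $h$ into $\beta\mathbf 1$ and a part orthogonal to $\mathbf 1$ gives $\langle h,\mathbf Ph\rangle\le\beta^2+\lambda_2(1-\beta^2)$. Equivalently,

$$1-\langle h,\mathbf Ph\rangle\ \ge\ \mu(\mathbf P)\,(1-\beta^2). \tag{2}$$

## 4. A Perturbation Bound without Mixing Times

Note that $\hat P_{ij}=0$ whenever $P_{ij}=0$. We may therefore define

$$K_i:=\sum_j\phi(\hat P_{ij},P_{ij}),\qquad R:=\frac{d_{\rm avg}}{\mu(\mathbf P)\,d_{\min}}\ \ge 1 .$$

Because rows sum to $1$, the number $K_i$ is the relative entropy of row $i$ of $\hat{\mathbf P}$ with respect to row $i$ of $\mathbf P$.

**Proposition 1.** *For any data for which $\hat{\mathbf P}$ is strongly connected,*

$$\|\mathbf w-\hat{\mathbf w}\|_{\rm TV}^2\ \le\ R\sum_i\hat\pi_iK_i .$$

The proof, in Appendix A, applies Eq. (1) to each transition $i\to j$ with $s=h_j/h_i$, where $h_i=\sqrt{\hat\pi_i/\pi_i}$. The logarithms cancel by stationarity, and what remains is the left side of Eq. (2).

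This choice of $h$ comes from the large deviation theory of Donsker & Varadhan (1975). Guillin et al. (2009, Section 3) bound total variation in terms of the spectral gap and the Dirichlet form of this function. The closest result to Proposition 1 that we know is that of Birrell & Rey-Bellet (2020, Theorem 2 of the arXiv version). Using Feynman-Kac semigroups, they bound the bias of time averages in terms of a relative entropy rate and a Poincaré constant. Proposition 1 is an elementary finite-state version of this principle, with the rescaling by degrees built in. Its proof invokes none of these results.

## 5. Sample Complexity Bounds

As in the original proof, the probabilities below are over the comparison outcomes and are not conditioned on strong connectivity.

**Theorem 1.** *In the setting of Section 2, let $t>0$. With probability at least $1-2n^2e^{-t}$ the following holds: if $\hat{\mathbf P}$ is strongly connected, then the output of* ASR *satisfies*

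$$\|\mathbf w-\hat{\mathbf w}\|_{\rm TV}\ \le\ \sqrt{\frac{d_{\rm avg}}{\mu(\mathbf P)\,d_{\min}}\cdot\frac{m\,t}{L}} .$$

The proof is in Appendix B. By the Chernoff bound, each entry of row $i$ contributes at most $t/(Ld_i)$ to $K_i$, and there are at most $md_i$ nonzero entries. Choosing $t$ gives the theorem we set out to prove (Appendix C).

**Corollary 1** (Theorem 1 of Agarwal et al., 2018). *In the setting of Section 2, let $C>0$ and $\kappa=\log\big(d_{\rm avg}/(d_{\min}w_{\min})\big)$. If $\hat{\mathbf P}$ is strongly connected, then* ASR *converges to a unique $\hat{\mathbf w}$. Outside an event of probability at most $3n^{-(C^2-50)/25}$, this output satisfies*

$$\|\mathbf w-\hat{\mathbf w}\|_{\rm TV}\ \le\ \frac{C\,\kappa\,d_{\rm avg}}{\mu(\mathbf P)\,d_{\min}}\sqrt{\frac{\max\{m,\log n\}}{L}} .$$

For error $\epsilon$ and failure probability $\delta$, Theorem 1 requires only $L\ge R\,m\,\epsilon^{-2}\log(2n^2/\delta)$. The corresponding requirement from Corollary 1 is proportional to $R^2\kappa^2$. The next example shows that the power of the gap in Theorem 1 cannot be reduced.

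**Example 1.** Take $S_1=\{1,2\}$, $S_2=\{2,3\}$ and $\mathbf w\propto(1-\eta,\eta,1-\eta)$, with $0<\eta\le\frac12$. The eigenvalues of $\mathbf P$ are $1$, $1-\eta$ and $0$. Thus $\mu(\mathbf P)=\eta$, while $d_{\rm avg}/d_{\min}\le\frac43$. Writing $\hat\eta_a=\hat p_{2|S_a}$, the stationarity equations give

$$\frac{\hat w_1}{\hat w_3}=\frac{(1-\hat\eta_1)\,\hat\eta_2}{\hat\eta_1\,(1-\hat\eta_2)} .$$

By the delta method, as $L\to\infty$ the variable $\sqrt L(\hat w_1-\hat w_3)$ tends in law to a centered normal variable with variance $2w_1^2/(\eta(1-\eta))\ge1/(4\eta)$. Since $\|\mathbf w-\hat{\mathbf w}\|_{\rm TV}\ge\frac12|\hat w_1-\hat w_3|$, the error is at least of order $1/\sqrt{\mu(\mathbf P)L}$ with constant probability.

**Discussion/Comparison.** The proof of Agarwal et al. (2018) is the only earlier proof of Corollary 1 that we know. The table shows what replaces each of its parts.

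| Task | Agarwal et al. (2018) | This paper |
|---|---|---|
| Convergence rate of the ideal walk | Diaconis-Stroock theorem | Not needed |
| Sensitivity of $\boldsymbol\pi$ | Mitrophanov's theorem | One sum, Eq. (3) |
| Passing from $\boldsymbol\pi$ to $\mathbf w$ | Two cases, by normalizing constant | Completing a square and Cauchy-Schwarz, Eqs. (4) and (5) |
| Sampling noise | Devroye's multinomial inequality | Scalar Chernoff bound, proved in Lemma 1 |

We do not reprove the three imported theorems in another form. The error analysis involves no powers of $\mathbf P$ and no splitting of time at the mixing time, which is where $\kappa$ originally arose. In addition, the original union bound has $nd_{\max}$ terms, where $d_{\max}=\max_id_i$, and this count is replaced there by $n^2$. That replacement is valid for pairs but can fail for $m\ge3$. Our union bound runs over matrix entries, so it has at most $n^2$ terms for every $m$.

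Other work on these models addresses different guarantees. For pairwise comparisons, entrywise bounds on rank centrality are known for Erdős-Rényi graphs (Chen et al., 2019), semi-random graphs (Lee et al., 2026) and general graphs (Yang & Ma, 2026). The last of these scales with the inverse square root of the algebraic connectivity, and carries a factor $\max_{i,j}w_i/w_j$. Hendrickx et al. (2019) obtain rates in terms of graph resistance for a different pairwise estimator. Fan et al. (2026) develop asymptotic inference for multiway spectral ranking under regularity conditions.

## 6. Conclusion and Future Work

The error bound for ASR follows from a one-step entropy inequality and the Chernoff bound, and this route also strengthens it. Our last step bounds the average $\sum_i\hat\pi_iK_i$ by the largest of the $K_i$. A more careful treatment of this average might remove the remaining factor $\sqrt{\log n}$ from the error.

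# Supplemental Material

## A. Proof of Proposition 1

**Proposition 1.** *If $\hat{\mathbf P}$ is strongly connected, then $\|\mathbf w-\hat{\mathbf w}\|_{\rm TV}^2\le R\sum_i\hat\pi_iK_i$.*

*Proof.* Let $h_i=\sqrt{\hat\pi_i/\pi_i}>0$. Then $\langle h,h\rangle=1$ and $\beta:=\langle h,\mathbf 1\rangle=\sum_i\sqrt{\pi_i\hat\pi_i}$. Apply Eq. (1) to entry $(i,j)$ with $s=h_j/h_i$, and sum with weights $\hat\pi_i$:

$$\begin{aligned}\sum_i\hat\pi_iK_i\ &\ge\ \sum_{i,j}\hat\pi_i\hat P_{ij}(\log h_j-\log h_i)+1-\sum_{i,j}\hat\pi_iP_{ij}\frac{h_j}{h_i}\\ &=\ 1-\langle h,\mathbf Ph\rangle\ \ge\ \mu(\mathbf P)(1-\beta^2).\end{aligned}\tag{3}$$

The sum of logarithms vanishes because both marginals of $\hat\pi_i\hat P_{ij}$ equal $\hat{\boldsymbol\pi}$. The equality also uses $\hat\pi_i/h_i=\pi_ih_i$, and the last step is Eq. (2).

Now let $\gamma=\sum_i\sqrt{w_i\hat w_i}$. Since $\hat\pi_i\propto d_i\hat w_i$, there is a number $c$ such that $\beta\sqrt{\hat\pi_i}=c\sqrt{d_i\hat w_i/d_{\rm avg}}$ for all $i$. Hence

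$$\begin{aligned}1-\beta^2&=\sum_i\big(\sqrt{\pi_i}-\beta\sqrt{\hat\pi_i}\big)^2=\sum_i\frac{d_i}{d_{\rm avg}}\big(\sqrt{w_i}-c\sqrt{\hat w_i}\big)^2\\ &\ge\frac{d_{\min}}{d_{\rm avg}}\,(1-2c\gamma+c^2)\ \ge\ \frac{d_{\min}}{d_{\rm avg}}\,(1-\gamma^2).\end{aligned}\tag{4}$$

Finally, Cauchy-Schwarz gives the classical inequality (see Le Cam, 1973)

$$\|\mathbf w-\hat{\mathbf w}\|_{\rm TV}^2\le\frac14\sum_i\big(\sqrt{w_i}-\sqrt{\hat w_i}\big)^2\sum_i\big(\sqrt{w_i}+\sqrt{\hat w_i}\big)^2=1-\gamma^2. \tag{5}$$

Chaining Eqs. (5), (4) and (3) proves the claim. □

## B. Proof of Theorem 1

**Theorem 1.** *With probability at least $1-2n^2e^{-t}$, strong connectivity of $\hat{\mathbf P}$ implies $\|\mathbf w-\hat{\mathbf w}\|_{\rm TV}^2\le Rmt/L$.*

We use the standard multiplicative Chernoff bound, and include its proof.

**Lemma 1** (Chernoff, 1952). *Let $X$ be a sum of independent $\{0,1\}$-valued variables, with $\mathbb EX=\lambda>0$. Then $\Pr(\phi(X,\lambda)>t)\le2e^{-t}$ for all $t>0$.*

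*Proof.* If the summands have means $q_r$, then for $s\ge0$ (with $0^0=1$),

$$\mathbb Es^X=\prod_r\big(1+q_r(s-1)\big)\le e^{\lambda(s-1)} .$$

Let $k\ge0$ be an integer and take $s=k/\lambda$. Markov's inequality bounds $\Pr(X\ge k)$ if $k\ge\lambda$, and $\Pr(X\le k)$ if $k\le\lambda$, by $s^{-k}e^{\lambda(s-1)}=e^{-\phi(k,\lambda)}$. On each side of $\lambda$, apply this to the nearest $k$ with $\phi(k,\lambda)>t$, if there is one. □

*Proof (of Theorem 1).* If $P_{ij}>0$, then

$$Ld_i\hat P_{ij}=\sum_{a:\,i,j\in S_a}\ \sum_{l=1}^L\mathbf 1[y_a^l=j]$$

is a sum of independent indicators with mean $Ld_iP_{ij}$. By Lemma 1, the homogeneity of $\phi$ and a union bound, with probability at least $1-2n^2e^{-t}$ all these entries satisfy

$$\phi(\hat P_{ij},P_{ij})\le\frac{t}{Ld_i}.$$

Row $i$ has at most $md_i$ such entries, because $i$ lies in $d_i$ sets of size $m$. Its other entries contribute zero. Thus $K_i\le mt/L$ for every $i$, and Proposition 1 finishes the proof. □

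## C. Proof of Corollary 1

**Corollary 1.** *If $\hat{\mathbf P}$ is strongly connected, then* ASR *converges to a unique $\hat{\mathbf w}$. Outside an event of probability at most $3n^{-(C^2-50)/25}$, this output satisfies $\|\mathbf w-\hat{\mathbf w}\|_{\rm TV}\le C\kappa R\sqrt{\max\{m,\log n\}/L}$.*

*Proof.* Convergence and uniqueness were shown in Section 3. Take $t=(C^2/25)\log n$ in Theorem 1, so that the failure probability is at most $2n^{-(C^2-50)/25}$. Since $d_{\rm avg}\ge d_{\min}$ and $w_{\min}\le1/n$, we have $\kappa\ge\log n\ge\log 2>1/25$, and so $t\le C^2\kappa^2$. Together with $R\ge1$, this gives

$$\sqrt{\frac{Rmt}{L}}\ \le\ C\kappa R\sqrt{\frac{\max\{m,\log n\}}{L}} .\qquad\square$$

## D. Generalization to Dependence between Sets

Corollary 1 remains true if the $L$ outcomes within each set are independent but different sets are arbitrarily dependent. This appendix is not needed for the model of Section 2.

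Let $Z_{a,j}=\phi(L\hat p_{j|S_a},Lp_{j|S_a})$. Lemma 1 still applies to each of these variables, so

$$\mathbb Ee^{Z_{a,j}/2}\le1+\int_1^\infty2u^{-2}\,du=3 .$$

Equality holds in Eq. (1) at $s=x/p$ when $x>0$, and in the limit $s\to0$ when $x=0$. Hence $\phi$ is a supremum of linear functions of $(x,p)$, and is therefore subadditive. It follows that

$$\frac{LK_i}{m}\ \le\ \frac1{md_i}\sum_{a:\,i\in S_a}\ \sum_{j\in S_a}Z_{a,j}.$$

The right side is an average of $md_i$ terms, so convexity of the exponential gives $\mathbb Ee^{LK_i/(2m)}\le3$. By Markov's inequality and a union bound, $\max_iK_i\le2mt/L$ with probability at least $1-3ne^{-t}$. For $t=(C^2/25)\log n$ we have $3ne^{-t}\le3n^{-(C^2-50)/25}$ and $2t\le C^2\kappa^2$. Proposition 1 now gives the bound of Corollary 1, as in Appendix C.
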